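# One life, little help: Learning any fixed-size POMDP from a vanishing rate of queries to an optimal expert

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partially observable Markov decision process; Reinforcement learning; Policy queries; Bayes risk; Irreversibility

## Abstract

An agent that sees no rewards and is never reset can lose everything through one wrong action. Policy queries let it ask an expert what to do, but they are worthwhile only if the agent can act alone most of the time. Existing guarantees of this kind rely on observed states or on a fixed list of hypotheses. In a partially observable Markov decision process (POMDP) with unknown parameters, the agent cannot even compute its belief, so it has no evident way to recognize an unfamiliar situation.

We show that a finite hidden state space suffices, provided the expert answers optimally. Fix the numbers of states, actions and observations, and let $H=1/(1-\gamma)$. For every prior, the exact Bayes-risk rule with a suitable threshold has expected regret and expected discounted query count $O(H^{1-c})$, where the non-explicit constant $c>0$ depends only on those three numbers. A randomized agent attains the same rate on every individual POMDP of that size. No mixing, observability or recoverability is assumed. We also show that the exponent must deteriorate with the number of states $S$: a small constant regret per step can require $H^{1-O(1/S)}$ queries, even when only the rewards are unknown.

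## 1. Introduction

POMDPs describe agents that must plan from partial information, but their parameters are hard to specify and can be dangerous to learn by trial. Doshi-Velez, Pineau and Roy [1] proposed that the agent keep a posterior over models and request the correct action from an expert whenever every action has a large expected loss, or *Bayes risk*. Such an agent needs no reward signal and can learn about a pitfall without entering it.

This rule keeps the expected loss small by construction. The real question is whether it does so by asking all the time. With discount factor $\gamma$, the agent's effective lifetime is $H=1/(1-\gamma)$ steps. We would like both the lost reward and the number of queries to be $o(H)$, even though a single error can cost order $H$.

Counting models cannot settle the question. Suppose that one action is safe at every step except a secret one, chosen uniformly among the first $H$, at which only the other action is safe. The secret has just $\log H$ nats of entropy, yet an agent that asks $o(H)$ questions dies with probability tending to one. The real parameters of a small POMDP can easily hold $\log H$ nats. We must therefore decide whether its belief dynamics can turn them into such a secret.

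In this work, we prove that they cannot. For POMDPs of any fixed size and an optimal expert, the exact Bayes-risk rule has regret and query count $O(H^{1-c})$ under every prior (Theorem 6.2). A randomized agent achieves this rate on every model (Corollary 6.3). The model and the prior may depend on $H$. To our knowledge, these are the first such guarantees for arbitrary finite POMDPs; the closest earlier results [2,3] assume that the state is observed.

The main step is a recurrence theorem for beliefs (Theorem 5.6). Mark any set of times in a history of length $n$. A test that does not know the model accepts all but $O(n^{1-c})$ of them. Whichever model is true, with high probability its belief at each accepted time is close to its belief at an earlier marked time. An agent can thus know that its situation is familiar without knowing what that situation is.

## 2. The POMDP model

Let $S$, $A$ and $O$ be the numbers of states, actions and observations. A model $m$ consists of an initial distribution $b_0$, rewards $R(s,a)\in[0,1]$, and nonnegative $S\times S$ matrices $M_{a,o}$ such that $\sum_oM_{a,o}$ is stochastic. The entry $M_{a,o}(s,s')$ is the probability of moving to $s'$ and observing $o$ after taking action $a$ in state $s$. The usual product $T(s,a,s')\Omega(s',a,o)$ is a special case. The agent receives no reward signal and is never reset.

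Vectors are rows, and $|\cdot|$ is the $\ell_1$ norm. A history is $h_t=(x_1,\dots,x_t)$, where $x_i=(a_{i-1},o_i)$. For times $s\le t$, put $M(s,t)=M_{x_{s+1}}\cdots M_{x_t}$, the empty product being the identity. The belief satisfies

$$b_t=\frac{b_sM(s,t)}{|b_sM(s,t)|}.$$

Let $V_m$ and $Q_m$ be the optimal discounted value functions. Define the normalized loss

$$\ell_m(b,a)=\big(V_m(b)-Q_m(b,a)\big)/H\in[0,1].$$

Both value functions are suprema of linear functions of $b$ with coefficients in $[0,H]$. Hence each is $H/2$-Lipschitz, and

$$|\ell_m(b,a)-\ell_m(b',a)|\le|b-b'|.\tag{1}$$

Throughout, $C$ denotes a constant that depends only on $S,A,O$ and may change from line to line. "Large $n$" means larger than such a constant.

## 3. Model uncertainty and policy queries

The expert knows the model and sees the history, but does not see the hidden state.

**Assumption 3.1.** The expert is a map $\pi$ from histories to actions with $\ell_m(b_t,\pi(h_t))=0$ at every possible history. Ties may be broken arbitrarily.

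An *environment* is a pair $(m,\pi)$, and a *prior* is any probability distribution on environments. At each time $t\ge0$, the agent may ask for $\pi(h_t)$ before acting. We set $q_t=1$ if it does and $q_t=0$ otherwise. We measure the agent by

$$\mathrm{Reg}=E\Big[V_m(b_0)-\sum_t\gamma^tR(s_t,a_t)\Big],\qquad \mathrm{Ask}=E\sum_t\gamma^tq_t,\qquad N_n=\sum_{t<n}q_t.$$

Regret is taken against the optimal value *at the initial belief*, so falling into a trap is charged in full. Asking at every step gives $\mathrm{Ask}=H$.

Given the environment and the history, the expert's answers say nothing more about the hidden state. Telescoping the Bellman equation therefore gives

$$\mathrm{Reg}=H\cdot E\sum_t\gamma^t\ell_m(b_t,a_t).\tag{2}$$

## 4. Solution approach

Let $\mathcal F_t$ consist of $h_t$ and the answers received before time $t$. Table 1 gives the action-selection rule of [1], with losses written as positive numbers and the posterior computed exactly.

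**Table 1.** The Bayes-risk rule with threshold $\xi$.

| At each time $t$ |
|---|
| Compute $BR_t(a)=H\cdot E[\ell_m(b_t,a)\mid\mathcal F_t]$ for every action $a$. |
| If $\min_aBR_t(a)\le\xi$, take the first minimizing action. |
| Otherwise, query the expert and take the action returned. |

By (1), an answer given at one belief remains nearly optimal at nearby beliefs. To use this fact, we need to recognize nearby beliefs without knowing the model. The following object does so. It appears only in the analysis.

**Definition 4.1.** Fix $n$ and a class of models. Consider a rule that, for $Z\subseteq\{0,\dots,n-1\}$ and $t<n$, decides from $h_t$ and $Z\cap[0,t)$ alone whether $t$ is *covered by* $Z$. The rule is an *$\eta$-screen* if:

1. For every history and every $Z$, at most $\eta n$ elements of $Z$ are not covered by $Z$.
2. For every model in the class and every deterministic history-dependent policy, the following holds with probability at least $1-n^{-4}$. For all $Z$ and all $t<n$ covered by $Z$, some $t'\in Z$ with $t'<t$ satisfies $|b_t-b_{t'}|\le\eta$.

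If $b_0$ and the matrices $M_x$ are known, a screen is easy to find. Declare $t$ covered when $b_t$ is within $n^{-1/S}$ of the belief at an earlier time in $Z$. The uncovered elements of $Z$ then have $n^{-1/S}$-separated beliefs in a simplex of dimension $S-1$, so there are at most $Cn^{1-1/S}$ of them. This rule is a $Cn^{-1/S}$-screen.

Section 5 constructs a screen for the class of all models, and Section 6 converts screens into query bounds.

## 5. Recognizing familiar beliefs without a model

### 5.1. Positive models

Fix a large $n$ and put $\mu=n^{-12}$. Call a model *positive* if every entry of every $M_x$ is at least $\mu$.

**Lemma 5.1.** *There is a measurable map $m\mapsto\tilde m$ into a set of at most $n^C$ positive models with the following properties, where $\tilde b_t$ is the belief under $\tilde m$. Under any deterministic policy, the laws of $h_n$ in $m$ and $\tilde m$ are within $n^{-5}$ in total variation, and*

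$$\Pr\nolimits_m\big(|b_t-\tilde b_t|>n^{-3}\text{ for some }t<n\big)\le n^{-5}.$$

*If $H\le n^2$, then $|\ell_m-\ell_{\tilde m}|\le n^{-3}$ everywhere.*

**Proof.** Round $b_0$ and each vector $(M_{a,o}(s,s'))_{o,s'}$ to a probability vector whose entries are positive multiples of $\mu$. Round the rewards to multiples of $\mu$. For large $n$, each rounding can be done with $\ell_1$ error at most $n^{-11}$.

By induction, the two laws of $(h_t,s_t)$ differ in $\ell_1$ by at most $(t+1)n^{-11}$. This proves the first claim and gives $E_m|b_t-\tilde b_t|\le2(t+1)n^{-11}$. Markov's inequality and a union bound prove the second claim.

From a common belief, the two values of any policy differ by at most $\sum_t\gamma^t(t+1)n^{-11}=H^2n^{-11}$. The normalized losses therefore differ by at most $2Hn^{-11}$. □

For entrywise positive arrays of the same shape, the Hilbert projective distance $d(X,Y)$ is the least $\epsilon$ such that $\lambda Y\le X\le e^\epsilon\lambda Y$ for some $\lambda>0$. Replacing factors in a product moves the product by at most the sum of the distances. If two positive vectors are within distance $\epsilon$, their normalizations differ in $\ell_1$ by at most $e^\epsilon-1$.

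In a positive model, any two entries of $M(s,t)$ with $s<t$ have ratio at most $\mu^{-2}$. This holds because the entries of the first and last factors lie in $[\mu,1]$.

Let $u$ be an integer with $\log n\le u\le n$, to be chosen later, and set

$$w=u^3,\qquad\kappa=\tfrac12u^{-4S},\qquad J=S!+1,\qquad K=S(J+1).$$

Let $\mathcal X$ be the set of positive $S\times S$ matrices whose entries have ratios at most $3\mu^{-2}$. Normalize one entry and place a grid on the logarithms of the others. This partitions $\mathcal X$ into at most $(C\log n/\kappa)^{S^2}$ *cells*, each of diameter at most $\kappa/2$.

### 5.2. Towers of repetitions

**Definition 5.2.** Fix a history and a positive model. A *tower* of height $i$ is a rooted tree of time intervals $(s,t]$, with its root on level $i$ and its leaves on level $0$, such that:

- Every leaf has length one.
- Every other interval contains $w+1$ disjoint children. The first shares its left endpoint, and the last shares its right endpoint.
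- The matrices $M(s,t)$ of any two intervals on the same level are within distance $\kappa$.

The tower *ends* at the right endpoint of its root. We declare $t$ *covered by* $Z$ if, for **every** positive model, some tower of height $K$ ends at $t$ and has all its right endpoints in $Z\cup\{t\}$.

This test depends only on $h_t$ and $Z\cap[0,t)$. Towers are an approximate form of Zimin's unavoidable patterns [4]. Comparing matrices instead of words keeps their lengths polynomial in $u$.

**Lemma 5.3.** *There is a constant $\beta\ge1$, depending only on $S,A,O$, such that if $u^\beta\le n$, then for every history and every $Z$, at most $Kn/u+1$ elements of $Z$ are uncovered.*

**Proof.** We define lengths $1=k_0<k_1<\dots<k_K$ recursively. For a positive model $\theta$, let $\theta_j$ be the array obtained by rounding the logarithm of each entry of each $M_x$ down to a multiple of $\kappa/(4k_j)$.

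On an interval of length at most $k_j$, the product computed from $\theta_j$ lies in $\mathcal X$ and is within $\kappa/4$ of the product computed from $\theta$. Call its cell the *$j$-color* of the interval. Two intervals with the same $j$-color have $\theta$-products within distance $\kappa$.

Consider a tree satisfying the first two conditions of Definition 5.2. Call it *regular* for $\theta$ if its right endpoints lie in $Z$ and, for each $j$, its level-$j$ intervals have length at most $k_j$ and a common $j$-color. A regular tree is a tower.

The *signature* of a regular tree of height $i$ lists $\theta_0,\dots,\theta_i$ and the colors of its levels. The number of possible signatures is at most

$$\sigma_i=\prod_{j\le i}\lceil Ck_j\log n/\kappa\rceil^{S^2(AO+1)}.$$

Put $k_{i+1}=4uwk_i\sigma_i$. Since $\log n\le u$, induction gives $k_K\le u^\beta$ for a constant $\beta$.

Say that $t\in Z$ *fails at level $i$* if, for some $\theta$, a regular tree of height $i$ ends at $t$ but none of height $i+1$ does. Fix such a $\theta$ and such a tree for each failing time. Divide $[0,n)$ into at most $3n/k_{i+1}$ windows of length at most $k_{i+1}/2$.

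Suppose one window contains more than $wk_i$ failing times with the same signature. Select $w+1$ of them that are pairwise at least $k_i$ apart. Let $t$ be the last, and let $\theta$ be its model. The selected trees have disjoint roots, and they are all regular for $\theta$ because their signatures agree. The interval they span has length at most $k_{i+1}/2+k_i\le k_{i+1}$. Together they form a regular tree of height $i+1$ ending at $t$, a contradiction.

Thus at most $(3n/k_{i+1})\sigma_iwk_i\le n/u$ times fail at level $i$. Every nonzero element of $Z$ ends a regular tree of height $0$ for every $\theta$. If it is uncovered, it must fail at some level below $K$. □

### 5.3. Maps that almost preserve volume

Let $r\le S$. A *frame* is a list $p_1,\dots,p_S\in\mathbb R^r$ that includes the standard basis $e_1,\dots,e_r$, in which every vector has coordinate sum one and any $r$ vectors have determinant at most one in absolute value. By Cramer's rule, all their coordinates lie in $[-1,1]$, as for a barycentric spanner [5].

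Let $\mathcal C$ be the cone generated by the frame, and call the coordinate sum of a vector its *mass*. Then

$$\|v\|_\infty\le\operatorname{mass}(v)\qquad(v\in\mathcal C).\tag{3}$$

An $r\times r$ matrix $g$ is *admissible* if $\mathcal Cg\subseteq\mathcal C$ and the average mass of its rows is one. By (3), its entries are at most $r$ in absolute value.

We use the Łojasiewicz inequality [6, Corollary 2.6.7]. It states that if $f$ and $\phi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi$ vanishes wherever $f$ does, then $|\phi|\le C'|f|^\alpha$ for some $C',\alpha>0$.

**Lemma 5.4.** *There is $\alpha\in(0,1]$, depending only on $S$, with the following property. For any frame and any admissible $g_1,\dots,g_J$ with $|\det g_j|\ge1-\delta$, there are $j<j'$ with $\|g_j-g_{j'}\|\le C\delta^\alpha$.*

**Proof.** Each row of an admissible $g$ is a nonnegative combination of frame vectors, with coefficients summing to its mass. Multilinearity and the arithmetic–geometric mean inequality give

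$$|\det g|\le\prod_l\operatorname{mass}(e_lg)\le1.$$

If $|\det g|=1$, every row has mass one. Then $g$ preserves mass, so it maps the polytope $\operatorname{conv}(0,p_1,\dots,p_S)$ into itself. It also preserves volume, so it maps the polytope onto itself and permutes the nonzero vertices. These vertices span $\mathbb R^r$, and there are at most $S$ of them. Hence a given frame has at most $S!<J$ such maps.

For fixed $r$, the tuples consisting of a frame and $J$ admissible matrices form a compact semialgebraic set. Indeed, $\mathcal Cg\subseteq\mathcal C$ says that each $p_ig$ is a combination of frame vectors with coefficients in $[0,r]$, so this set is a projection of a compact semialgebraic set. Apply the Łojasiewicz inequality to $f=\sum_j(1-|\det g_j|)$ and $\phi=\min_{j<j'}\|g_j-g_{j'}\|$, and take the worst constants over $r\le S$. □

### 5.4. Towers force beliefs to recur

We now climb a tower. At each stage, either many repetitions lose volume, which lowers the approximate rank of the product, or some repetitions almost preserve volume, and Lemma 5.4 applies. A martingale prevents unlikely observations from compensating for the lost volume.

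**Lemma 5.5.** *Fix a positive model and a deterministic policy. With probability at least $1-n^{-5}$, every tower of height $K$ ending at a time $t\le n$ has a right endpoint $t'<t$ with $|b_t-b_{t'}|\le Cu^{-\alpha}$.*

**Proof.** We proceed in five steps.

**1. Reference matrices.** For each cell, and each rank attained in that cell, fix one *reference* matrix of that rank in the cell. Let $P$ be a reference of rank $r$, and put $\epsilon=\epsilon_r=u^{-4r}$. A nonempty interval $(s,t]$ is an *occurrence* of $P$ if $d(M(s,t),P)\le\epsilon$.

Normalize the rows of $P$ to probability vectors. Among them, choose a basis $v_1,\dots,v_r$ of the row space with maximal volume, and let $\bar v$ be its average. In this basis the normalized rows form a frame, and the mass of a vector is the sum of its entries in $\mathbb R^S$. Multiplication by $P$ sends every nonnegative vector into the cone $\mathcal C$.

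Suppose $U$ is positive or a positive multiple of the identity. Then $UP$ maps the row space into itself and $\mathcal C$ into $\mathcal C$. Write $[UP]$ for its matrix in the chosen basis. The rescaled matrix

$$\langle UP\rangle=[UP]/|\bar vUP|$$

is admissible. For $\tau\le s$, say that an occurrence $(s,t]$ *contracts from* $\tau$ if $|\det\langle M(\tau,s)P\rangle|<1-1/u$.

**2. The good event.** Fix $P$ and a time $\tau_0\in\{1,\dots,n\}$. Let $\tau_{l+1}$ be the first right endpoint of an occurrence that contracts from $\tau_l$, or $\infty$ if there is none. These are stopping times. Put

$$\hat M(\tau,t)=\frac{M(\tau,t)}{|b_\tau M(\tau,t)|},\qquad Y_t=\prod_{l:\,\tau_l<t}\big|\bar v\hat M(\tau_l,\min(t,\tau_{l+1}))\big|.$$

Given $h_t$ and the action $a$, the next observation is $o$ with probability $|b_\tau M(\tau,t)M_{a,o}|/|b_\tau M(\tau,t)|$. Since $\sum_oM_{a,o}$ is stochastic,

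$$E\big[\,|\bar v\hat M(\tau,t+1)|\;\big|\;h_t\big]=|\bar v\hat M(\tau,t)|.$$

Hence $Y$ is a nonnegative martingale started at one. Let $\Lambda$ be $n^6$ times the number of references, so that $\Lambda\le n^C$. By the maximal inequality and a union bound, with probability at least $1-n^{-5}$ we have $Y_t\le\Lambda$ for all $P$, $\tau_0$ and $t$. We work on this event from now on.

Fix a tower ending at $t$. For Steps 3 and 4, suppose that $i+J+1\le K$ and that all level-$i$ intervals are occurrences of one reference $P$ of rank $r$. Let $I=(s^\circ,t]$ be the interval on level $i+J+1$ that ends at $t$. Let $(s^\circ,\tau_0]$ be its leftmost descendant on level $i$, and start the stopping times from this $\tau_0$.

**3. If $\tau_w\le t$, the rank drops.** For $0\le l<w$, choose an occurrence $(s_l,\tau_{l+1}]$ that contracts from $\tau_l$. Some positive multiple $B_l$ of $M(\tau_l,s_l)P$ satisfies

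$$B_l\le\hat M(\tau_l,\tau_{l+1})\le e^\epsilon B_l.$$

For $B=B_0\cdots B_{w-1}$, we obtain

$$|\det[B]|\le(1-1/u)^w\prod_l|\bar vB_l|^r\le e^{-u^2}\Lambda^r.$$

Thus $[B]$ is within spectral distance $\zeta=\Lambda e^{-u^2/r}$ of a singular matrix $G$. Because $u\ge\log n$, the number $\zeta$ is smaller than any fixed power of $1/n$ when $n$ is large.

Some entry of $\hat M(\tau_0,\tau_w)$ is at least $1/S$, so all of them are at least $\mu^2/S$. Since $w\epsilon\le1$, every entry of $B$ is at least $\mu^2/(3S)$. The same bound holds for the entries of $pB$, where $p$ is any normalized row of $P$.

Replacing $[B]$ by $G$ changes each entry of $pB$ by at most $r\zeta$, which is below $(\epsilon/4)\mu^2/(3S)$. Therefore $PB$ is within projective distance $\epsilon$ of a positive matrix of rank less than $r$. In particular, this case cannot arise when $r=1$.

Now $M(s^\circ,t)$ is within $(w+1)\epsilon$ of $PBM(\tau_w,t)$. It is therefore within $(w+2)\epsilon\le1$ of a positive matrix of some rank $r'<r$, and this matrix lies in $\mathcal X$. Let $P'$ be the reference of rank $r'$ in its cell. Every interval on level $i+J+1$ has its matrix within

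$$(w+2)\epsilon+2\kappa\le u^4\epsilon\le\epsilon_{r'}$$

of $P'$. All intervals on that level are thus occurrences of a reference of smaller rank.

**4. If $\tau_w>t$, the belief recurs.** The last $w$ children of $I$ lie after $\tau_0$. One of them, $I'$, contains none of $\tau_1,\dots,\tau_{w-1}$. Let $s$ be its left endpoint, and let $\tau$ be the last stopping time with $\tau\le s$. No occurrence inside $I'$ contracts from $\tau$.

Let $(s,s']$ be the leftmost level-$i$ interval in the subtree rooted at $I'$. For $1\le j\le J$, let $(s,t_j]$ be the leftmost level-$(i+j)$ interval in that subtree, and let $(s_j,t_j]$ be its rightmost descendant on level $i$. Define

$$g_0=\langle M(\tau,s)P\rangle,\qquad g_j=\langle M(\tau,s_j)P\rangle,\qquad G_j=M(s',s_j)P.$$

All of $g_0,\dots,g_J$ are admissible, with determinant at least $1-1/u$ in absolute value. They and their inverses therefore have norm at most $C$.

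Write $g_j=[UP]$, where $U$ is a multiple of $M(\tau,s_j)$. Since $(s,s']$ is an occurrence, some multiple $U'$ of $M(\tau,s)PM(s',s_j)$ satisfies $e^{-\epsilon}U\le U'\le U$. Rescale $G_j$ so that $[U'P]=g_0[G_j]$. Each vector $v_l(U-U')P$ lies in $\mathcal C$ and has mass at most $r\epsilon$. By (3),

$$\|g_j-g_0[G_j]\|\le C\epsilon.$$

It follows that each $[G_j]$ and its inverse have norm at most $C$. Moreover, Lemma 5.4 gives $1\le j<j'\le J$ with

$$\|[G_j]-[G_{j'}]\|\le Cu^{-\alpha}.\tag{4}$$

The interval $(s,t_j]$ begins and ends with disjoint occurrences of $P$, so its matrix is within $2\epsilon$ of $PG_j$. Hence *every* interval on level $i+j$ has its matrix within $2\epsilon+\kappa\le3\epsilon$ of $PG_j$. The same holds for $j'$.

Let $(s^*,t]$ be the interval on level $i+j'$ that ends at $t$. Let $(s^*,t']$ be its leftmost descendant on level $i+j$, so that $t'<t$. Put $p=b_{s^*}P/|b_{s^*}P|\in\mathcal C$. Then $b_t$ and $b_{t'}$ are within $e^{3\epsilon}-1$ of the normalizations of $pG_{j'}$ and $pG_j$, respectively.

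By (3) and the bound on the inverses, both $pG_j$ and $pG_{j'}$ have mass at least $1/C$. By (4), they differ in $\ell_1$ by at most $Cu^{-\alpha}$. We conclude that $|b_t-b_{t'}|\le Cu^{-\alpha}$.

**5. Descent.** Take the matrix of any leaf, and the reference of the same rank in its cell. Since $2\kappa\le\epsilon_r$ for all $r\le S$, every leaf is an occurrence of this reference. We may therefore begin with $i=0$. Each use of Step 3 raises $i$ by $J+1$ and lowers the rank, which can happen at most $S-1$ times. As $K=S(J+1)$, Step 4 applies before the levels run out. □

**Theorem 5.6.** *There is $c_0\in(0,1]$, depending only on $S,A,O$, such that for every large $n$ the class of all models has a $Cn^{-c_0}$-screen.*

**Proof.** Use Definition 5.2 with $u=\lfloor n^{1/\beta}\rfloor$, and let $c_0=\alpha/\beta$. Lemma 5.3 gives the first property of a screen.

For the second, apply Lemma 5.5 to $\tilde m$. Its conclusion is an event determined by $h_n$. By Lemma 5.1, with probability at least $1-3n^{-5}$ under $m$, this event holds and $|b_t-\tilde b_t|\le n^{-3}$ for all $t<n$. Any $t$ covered by any $Z$ ends a tower for $\tilde m$ whose earlier right endpoints lie in $Z$. One of those endpoints $t'$ satisfies $|b_t-b_{t'}|\le Cu^{-\alpha}+2n^{-3}$. □

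## 6. Regret and query bounds

### 6.1. From screens to queries

At a covered time, the loss of a previously recommended action is small. Its Bayes risk can then be large only if it is wrong with substantial probability. If it is also the most likely answer, a query is informative.

**Lemma 6.1.** *Let $n$ be large, $0<\xi\le1$ and $H/\xi\le n^2$. Suppose the prior is supported on a class of models that has an $\eta$-screen. Then the Bayes-risk rule satisfies*

$$E N_n\le C\eta\big(n+(H/\xi)\log n\big)+1.$$

**Proof.** Put $\rho=\xi/H\ge n^{-2}$ and $y_t=\pi(h_t)$. Let $\hat a_t$ be a most probable value of $y_t$ given $\mathcal F_t$, so that $\Pr(y_t=\hat a_t\mid\mathcal F_t)\ge1/A$. Let $Z_a$ be the set of times before $n$ at which a query was answered with $a$.

Let $\chi_t=1$ if $q_t=1$ and $t$ is covered by $Z_{\hat a_t}$, and let $\chi_t=0$ otherwise. Both $q_t$ and $\chi_t$ are determined by $\mathcal F_t$. All sums below run over $t<n$.

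If $q_t-\chi_t=1$ and $y_t=\hat a_t$, then $t$ is an uncovered element of $Z_{\hat a_t}$. Hence

$$E\sum_t(q_t-\chi_t)\le A\,E\sum_t(q_t-\chi_t)\mathbf 1\{y_t=\hat a_t\}\le A^2\eta n.\tag{5}$$

In a fixed environment, the agent and the expert together form a deterministic policy. Let $\mathcal E$ be the event that the second property of the screen holds and that $|b_t-\tilde b_t|\le n^{-3}$ for all $t<n$. Then $\Pr(\mathcal E^c)\le2n^{-4}$.

Write $\ell_t=\ell_m(b_t,\hat a_t)$ and $\tilde\ell_t=\ell_{\tilde m}(\tilde b_t,\hat a_t)$, and let $D_t$ be the event $\tilde\ell_t>\rho/4$. On $\mathcal E$, Lemma 5.1 and (1) give $|\ell_t-\tilde\ell_t|\le2n^{-3}\le\rho/4$. Three facts follow on $\mathcal E$:

- If $D_t$ fails, then $\ell_t\le\rho/2$.
- If $D_t$ holds, then $\ell_t>0$, so $y_t\ne\hat a_t$.
- If $\chi_t=1$, then $\ell_t\le\eta$, because $\hat a_t$ was optimal at a belief within $\eta$ of $b_t$.

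The rule queries only when $E[\ell_t\mid\mathcal F_t]>\rho$. The first and third facts therefore give

$$\frac\rho2\,E\sum_t\chi_t\le\eta\,E\sum_t\chi_t\mathbf 1_{D_t}+2n^{-3}.\tag{6}$$

Let $I_t$ be the mutual information between $\tilde m$ and $y_t$ under their conditional law given $\mathcal F_t$. Under this law, $D_t$ is determined by $\tilde m$. Let $x$ be the probability of $D_t\cap\{y_t=\hat a_t\}$ under the joint law, and let $x'$ be its probability under the product of the marginals. Then $x'\ge\Pr(D_t\mid\mathcal F_t)/A$. Relative entropy dominates squared Hellinger distance, so

$$I_t\ge(\sqrt{x'}-\sqrt x)^2\ge\frac{x'}2-x\ge\frac{\Pr(D_t\mid\mathcal F_t)}{2A}-\Pr(\mathcal E^c\mid\mathcal F_t).$$

The last step uses the second fact.

The answer $y_t$ is observed whenever $q_t=1$, and $\tilde m$ takes at most $n^C$ values. The chain rule thus gives $E\sum_tq_tI_t\le C\log n$. Consequently $E\sum_t\chi_t\mathbf 1_{D_t}\le C\log n$. Substituting into (6) yields $E\sum_t\chi_t\le C(\eta/\rho)\log n+4/n$. Adding (5) completes the proof. □

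### 6.2. Lifetime guarantees

**Theorem 6.2.** *For all $S,A,O$ there are constants $c>0$ and $C$ with the following property. For every $\gamma\in[0,1)$, every prior satisfying Assumption 3.1, and every $\xi\in(0,1]$, the Bayes-risk rule has*

$$\mathrm{Reg}\le\xi H,\qquad\mathrm{Ask}\le\frac{CH^{1-c}}\xi.$$

*In particular, the choice $\xi=H^{-c/2}$ makes both quantities $O(H^{1-c/2})$. If $b_0$ and the matrices $M_x$ are known, any $c\in(0,1/S)$ is allowed, with $C$ also depending on $c$.*

**Proof.** Queried steps have zero loss, and all other steps have conditional expected normalized loss at most $\xi/H$. The regret bound follows from (2).

Take $0<c<c_0$, where $c_0$ comes from Theorem 5.6, or equals $1/S$ when the dynamics are known. We claim that for all $n\ge1$,

$$E N_n\le Cn^{-c}(n+H/\xi).\tag{7}$$

If $n$ is large and $H/\xi\le n^2$, this follows from Lemma 6.1. In the remaining cases it follows from $N_n\le n$.

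Let $\nu\ge1$ be an independent random integer with $\Pr(\nu>t)=\gamma^t$. Then $E\nu=H$ and $\mathrm{Ask}=EN_\nu$. Jensen's inequality gives $E\nu^{1-c}\le H^{1-c}$. Since each value of $\nu$ has probability at most $1/H$,

$$E\nu^{-c}\le H^{-1}\sum_{n\le H}n^{-c}+H^{-c}\le CH^{-c}.$$

Averaging (7) over $\nu$ proves the query bound. □

Suppose each query carries a fixed price, as in the model-uncertainty POMDP of [1]. No agent can earn more than $E\,V_m(b_0)$. The myopic rule with $\xi=H^{-c/2}$ is therefore within $O(H^{1-c/2})$ of the Bayes-optimal value, uniformly over priors.

The prior can also be removed.

**Corollary 6.3.** *For all $S,A,O$ and $\gamma$, there is a randomized agent with $\mathrm{Reg}+\mathrm{Ask}\le CH^{1-c/2}$ in every environment satisfying Assumption 3.1.*

**Proof.** Consider deterministic agents that stop querying and repeat a fixed action from time $n=\lceil H\log H\rceil$ onward. There are finitely many. Truncating any agent in this way raises $\mathrm{Reg}+\mathrm{Ask}$ by at most $\gamma^nH\le1$. By Theorem 6.2, every finitely supported prior admits a truncated agent of cost at most $CH^{1-c/2}$.

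Each environment defines a bounded vector of costs, indexed by the truncated agents. Every point in the closed convex hull of these vectors has a coordinate at most $CH^{1-c/2}$. The minimax theorem supplies one mixture of agents that meets this bound on the whole hull. □

## 7. A domain that requires many queries

One might hope for $O(\sqrt H)$ queries, with only the constant depending on the size of the POMDP. This is impossible. In the following domain, the expert waits for so precise an opportunity that occasional queries do not reveal that any opportunity exists.

**Theorem 7.1.** *Let $S\ge12$, $A,O\ge2$ and $k=\lfloor S/12\rfloor$. For every large $H$, there is a prior with known dynamics, satisfying Assumption 3.1, under which every agent with $\mathrm{Reg}<H/128$ has*

$$\mathrm{Ask}\ge C^{-1}(H/\log H)^{k/(k+2)}.$$

**Proof.** We use two actions, *wait* and *stop*, and binary observations. Extra actions copy *wait* and are never named by the expert. Extra states and observations are unused.

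**1. Dynamics.** There are $8k$ live states $(j,y,y',o)\in\mathbb Z_k\times\{0,1\}^3$ and $4k$ absorbing states $(j,y,y')$. Initially the state is live, $j$ is uniform, and the bits are zero.

Waiting draws a fair bit $o$, shows it to the agent, and increases $j$ by one. If the new $j$ is zero, each of $y$ and $y'$ is independently overwritten by $o$ with probability $1/2$. Stopping moves to the corresponding absorbing state, where the observation is always zero.

Until the agent stops, $j$ is uniform under the belief. Given $j$, the bits $y$ and $y'$ are independent with common mean

$$z_j=\sum_{i\ge0}2^{-i-1}o_{t-j-ik},$$

where observations at nonpositive times are read as zero. This interleaves $k$ copies of Rabin's binary-expansion automaton [7].

**2. Rewards.** Waiting in a live state pays $1/4$. In the model $m_\varnothing$, everything else pays zero. In the model $m_\theta$, where $\theta\in[0,1]^k$, the stopping step and all later steps pay

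$$\tfrac34-\tfrac14(y-\theta_j)(y'-\theta_j)\in[0,1].$$

The value of stopping in $m_\theta$ is therefore $H\big(\frac34-\|z-\theta\|_2^2/(4k)\big)$. The prior selects $m_\varnothing$ with probability $1/2$, and otherwise selects $m_\theta$ with $\theta$ uniform. The expert breaks ties by waiting.

**3. The expert rarely stops.** Let $l$ be the largest integer with $kl2^{(k+2)l}\le H$, and put $\delta=2^{-l}$. For each $\theta$, there is a word of $kl$ observations after which $\|z-\theta\|_\infty\le\delta$. The expected wait for this word is at most $kl2^{kl}\le H\delta^2$. Since $\gamma^t\ge1-t/H$, every live belief has value at least

$$H\big(\tfrac34-\tfrac14\delta^2\big)(1-\delta^2)\ge H\big(\tfrac34-\delta^2\big)$$

in $m_\theta$. The expert can thus answer *stop* only if $\|z-\theta\|_2\le2\sqrt k\,\delta$. For fixed $z$, this confines $\theta$ to a set of measure at most

$$p=(4\sqrt k\,\delta)^k\le C(\log H/H)^{k/(k+2)}.$$

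**4. Coupling.** Suppose an agent has $\mathrm{Reg}<H/64$ and $\mathrm{Ask}<1/(16p)$ in $m_\varnothing$. For $t<H$ we have $\gamma^t\ge1/4$, so stopping at such a time loses at least $H/16$. Before time $H$, the agent therefore stops with probability at most $1/4$ and asks at most $1/(4p)$ queries in expectation. All answers in $m_\varnothing$ are *wait*.

Run the agent in $m_\theta$, with $\theta$ uniform, using the same internal randomness and observation bits. While live, the two runs agree until the first answer *stop*. By a union bound over the queries of the first run, the second run is still waiting at all times before $H$ with probability at least $1/2$.

Its expected reward is then at most $1/2$ at each time before $H$, and at most $3/4$ afterward. Since $\sum_{t<H}\gamma^t\ge H/2$, its regret averaged over $\theta$ is at least $H(1/8-\delta^2)\ge H/16$.

Under the prior, every agent thus has $\mathrm{Reg}\ge H/128$ or $\mathrm{Ask}\ge1/(32p)$. □

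Taking $\xi=1/256$ shows that, for these sizes, the exponent in Theorem 6.2 satisfies $c\le2/(k+2)\le24/S$. When only the rewards are unknown, the supremum of the valid exponents lies between $1/S$ and $24/S$.

## 8. Related work

Doshi-Velez, Pineau and Roy [1] introduced the rule studied here, and the regret half of Theorem 6.2 is their performance argument with exact inference. They argue for finitely many queries by discretizing the parameters at a resolution that shrinks with $1-\gamma$. That argument gives no bound below the effective lifetime.

Kosoy [8] and its published setting of delegative learning aside, the closest results are the two cited in the introduction. Kosoy [2] obtains sublinear regret and delegation in the presence of traps, for finitely many hypotheses about a fully observed finite MDP. Plaut, Liévano-Karim, Zhu and Russell [3] treat infinite MDPs with a learnable policy class, assuming that states are observed and that advice transfers between nearby states. Our separation of unfamiliar situations from small, learnable errors follows their approach, and the known-dynamics case of Theorem 6.2 is close to it. Charging queries to information gain follows [2], which builds on Russo and Van Roy [9]. Both [2] and [3] permit suboptimal advisors, which we do not. What we remove is the observed state: under unknown dynamics, the distance between two situations is itself unknown, and Theorem 5.6 takes its place.

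Very general history-dependent environments have also been studied. Cohen, Hutter and Nanda [10] imitate a demonstrator from a countable class without resets, with bounds polynomial in the inverse prior weight of the truth. Ebtekar and Cohen [11] compare agent and mentor from the agent's own history, with rates that become informative well after time $H$. Neither result gives uniform $o(H)$ bounds over POMDPs of a fixed size.

Without an expert, guarantees for POMDPs rely on conditions such as connectedness [12], mixing [13], or episodes with revealing observations [14].

The proof of Theorem 5.6 borrows the idea of combining repetitions with descent in rank from the theory of words and finite semigroups [4,8]. Here the matrices are real and unknown, and the repetitions must serve all models at once.

## 9. Discussion and conclusion

With an optimal expert, every POMDP of a fixed size can be learned within one life, without a reward signal and with help on a vanishing fraction of steps. The myopic Bayes-risk rule already achieves this. The reason is that a belief over finitely many states is forced to recur, at times that can be recognized from the history alone.

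The result has three limitations. First, it is statistical: it assumes exact posteriors and value functions and says nothing about running time. Second, it relies on optimal answers. Third, for unknown dynamics the exponent $c$ is non-explicit, and the value our proof yields is extremely small, because the towers have height of order $S\cdot S!$. Theorem 7.1 shows that $c$ must tend to zero with $S$. We do not know whether it can be inverse-polynomial in $S$, $A$ and $O$.
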